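\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}

\title{Structured Bandits:\\ One-Pass Learning with the Memory of a Single Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much memory a bandit learner needs when the mean reward belongs to a known class of $N$ functions on a fixed arm set. One-pass methods exist for generalized linear rewards, where a quadratic function summarizes the past. Methods for general classes keep either the history or one weight per function. We show that no structure is needed. For every class and every fixed $\gamma>0$, $(1+\gamma)\log_2N+O(\log^2T)$ bits, little more than the name of one function, suffice to maintain a confidence set of the same order of radius as maximum likelihood. The cost is that each chosen arm is repeated $\mathrm{polylog}(T)$ times on average. This recovers the decision-estimation regret bound, and it gives generalized linear bandits a geometry-aware bound with $\Ot(d)$ bits. For bounded rewards, we then determine, up to powers of $\log T$, the worst-case factor by which a limit of $B$ bits inflates the minimax regret. The factor is $T/B$ below $\log_2N$ bits and drops to $\min\{\log N,\sqrt{T/B}\}$ slightly above. The upper bounds convert an arbitrary algorithm and hold instance by instance. All results concern the memory kept between rounds, not running time.
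\end{abstract}

\section{Introduction}

In a structured bandit problem, a learner pulls an arm $X_t\in\X$ in each of $T$ rounds and observes a noisy reward with mean $f_*(X_t)$. The function $f_*$ is unknown but belongs to a known class $\F$. The generalized linear bandit (GLB), where $f_*(x)=\mu(x^\top\theta_*)$, is the most studied non-linear example. General classes can be handled by optimism \citep{RV13} or by the estimation-to-decisions (E2D) principle \citep{FKQR21}. These methods either refit a model to all past observations or maintain a weight for every member of $\F$.

A \emph{one-pass} learner discards each observation after a single look. For GLBs, work on such learners \citep{JBNW17,FAJC22} led to the GLB-OMD algorithm of \citet{ZXZS25}. It stores $O(d^2)$ numbers, and its leading regret term matches that of maximum likelihood estimation (MLE) up to powers of the parameter norm. The match is incomplete, as Table~\ref{tab} shows. The second-order term of GLB-OMD involves a worst-case curvature constant $\kappa$, whereas MLE adapts to the geometry of the arm set \citep{AFC21}. \citet{ZXZS25} ask whether this adaptivity is possible without MLE.

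Behind that question is a more basic one. These one-pass methods replace the loss by a quadratic surrogate, and a general class offers nothing of the kind. \emph{For which bandit problems can the history be discarded, how much must be remembered instead, and what does this cost in regret?} Small-memory algorithms are known for particular models, such as unstructured \citep{LPSY18} and Lipschitz bandits \citep{LH26}. We know of no answer for general classes.

\begin{table}[t]
\centering
\caption{Regret and memory on a fixed arm set, up to logarithmic factors in $T$ and $S$. The first three rows show the logistic case. The first two also hide powers of $S$. GLB-OMD allows changing arm sets and is fast; our methods have neither property. Notation is given in Section~\ref{sec:prelim}.}
\label{tab}
\smallskip
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Class} & \textbf{Regret} & \textbf{Memory}\\
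\midrule
OFULog \citep{AFC21} & logistic & $d\sqrt{T/\kappa_*}+d^2+\min\{d^2\kappa_\X,d|\X_-|\}$ & history\\
GLB-OMD \citep{ZXZS25} & GLB & $d\sqrt{T/\kappa_*}+d^2\kappa$ & $d^2$ reals\\
Theorem~\ref{thm:glb} & GLB & $d\sqrt{T/\kappa_*}+d^2+\min\{d^2\kappa_\X,d|\X_-|\}$ & $d$ bits\\
\midrule
E2D \citep{FKQR21} & any & $T\,\dec_\lambda+\lambda\log N$ & history or $N$ reals\\
Corollary~\ref{cor:dec} & any & $T\,\dec_\lambda+\lambda\log N$ & $\log N$ bits\\
Theorem~\ref{thm:convert} & any & $\log N\times{}$regret of any given algorithm & $\log N$ bits\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Our Results.} We answer the question for fixed arm sets. Let $N=|\F|$.
\begin{itemize}
\item \emph{Every class has a one-pass confidence set.} It takes $(1+\gamma)\log_2N+O(\log^2T)$ bits and has squared Hellinger radius $O(\log(NT))$, the usual guarantee for MLE (Theorem~\ref{thm:cs}). The E2D bound follows with a loss of only $\mathrm{polylog}(T)$ (Corollary~\ref{cor:dec}).
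\item \emph{Geometry-aware regret does not need the history.} Every self-concordant GLB admits such a bound with $\Ot(d)$ bits, and the parameter norm enters its leading term only through logarithms (Theorem~\ref{thm:glb}). This settles the memory side of the question of \citet{ZXZS25} for fixed arm sets.
\item \emph{The price of memory has a sharp threshold at one model.} For bounded rewards, the worst-case ratio of $B$-bit minimax regret to unrestricted minimax regret is, up to powers of $\log T$,
\[
\begin{cases}
T/B & \text{if } B\le\log_2N-1,\\
\min\{\log N,\sqrt{T/B}\} & \text{if } B\ge(1+\gamma)\log_2N+O(\log^2T).
\end{cases}
\]
The upper bounds hold for every algorithm and every instance (Theorems~\ref{thm:convert} and~\ref{thm:price}).
\end{itemize}

\paragraph{Technical Contribution.} We predict with the median of the surviving functions and halve the class whenever a test refutes the prediction. Halving is a known way to save memory \citep{SVW16}, but its tests have a fixed tolerance, which costs polynomially many samples. Our main device is to draw the tolerance $\rho$ at random, with $\rho^2$ uniform. This single choice has three effects. An error of size $D$ is caught with probability of order $D^2$, the rate at which it would move a likelihood. The expected number of pulls is polylogarithmic. Finally, almost every test outcome is determined by $f_*$ and the learner's own coins, so one function and a short list of exceptions encode all outcomes.

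\section{Preliminary}
\label{sec:prelim}

Throughout, $T\ge3$, $N\ge2$ and $\ell=\ln T$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

\subsection{Problem Formulation and Memory Model}

Rewards come from a known one-parameter exponential family, with density $\exp(rz-\Psi(z))$ relative to a base measure and mean $\mu(z)=\Psi'(z)$. The parameter $z$ ranges over a compact interval inside the domain of $\Psi$, on which $\mu'>0$. Let $I$ be the resulting interval of means, and let $P_p$ be the law with mean $p\in I$. For Bernoulli rewards we allow $I=[0,1]$. The Hellinger distance is given by $D^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and we write $D(p,q)=D(P_p,P_q)$.

The arm set $\X$ is fixed. The class $\F$ is a list of $N$ functions from $\X$ to $I$, each attaining its maximum. Pulling $x$ returns an independent draw from $P_{f_*(x)}$, where $f_*\in\F$. Write $\Delta_f(x)=\max f-f(x)$, $\Delta=\Delta_{f_*}$ and $G=\sup_x\Delta(x)$. The regret of an algorithm $\A$ is
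\[
\Reg(\A,f_*)=\E\sum_{t=1}^T\Delta(X_t).
\]

A \emph{$B$-bit learner} carries a state in $\{0,1\}^B$ from one round to the next. Its arm is a function of the state, the round index and a read-only random tape that is independent of the data. Its next state may also depend on the new reward. Computation within a round is unrestricted. This model goes back to \citet{Cover68}, and we use the formulation of \citet{HLZH26}. For non-Bernoulli rewards we allow one extra register, which holds the sum of the rewards in the current run of repeated pulls. For Bernoulli rewards that sum is counted in $B$.

\begin{remark}[Bounded Rewards and the Tape]
A reward $r\in[0,1]$ can be replaced by a coin of bias $r$ without using memory. The minimax regret over all $[0,1]$-valued rewards with means in $\F$ therefore equals the Bernoulli one, for every $B$. The tape is also inessential, by the argument of \citet{Newman91}. By Hoeffding's inequality, some list of $O(T^2\log N)$ tapes reproduces the regret under every $f\in\F$ to within $1$. A random index into that list takes $O(\ell+\log\log N)$ bits.
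\end{remark}

\subsection{Benchmarks with Unlimited Memory}

For a distribution $\nu$ on $\F$, let $P_{\nu,x}=\E_{g\sim\nu}P_{g(x)}$. The decision-estimation coefficient is
\[
\dec_\lambda=\sup_\nu\inf_q\max_{g\in\F}\ \E_{x\sim q}\big[\Delta_g(x)-\lambda D^2(P_{g(x)},P_{\nu,x})\big],
\]
where $q$ ranges over distributions on $\X$. E2D has regret $O(T\dec_\lambda+\lambda\log N)$ \citep{FKQR21}.

For GLBs we use the assumptions of \citet{ZXZS25}, with rewards scaled to have unit dispersion.

\begin{assumption}[self-concordant GLB]
\label{ass:glb}
The set $\X$ is a compact subset of the unit ball of $\mathbb{R}^d$, and $f_*(x)=\mu(x^\top\theta_*)$ with $\|\theta_*\|_2\le S$. On $[-S,S]$ we have $0<\mu'\le L$ and $|\mu''|\le R\mu'$. The constants $S,L,R\ge1$ are known.
\end{assumption}

Let $z_*=\max_xx^\top\theta_*$. The three usual curvature constants are
\[
\kappa_*=\frac1{\mu'(z_*)}\ \le\ \kappa_\X=\max_{x\in\X}\frac1{\mu'(x^\top\theta_*)}\ \le\ \kappa=\max_{x\in\X,\,\|\theta\|_2\le S}\frac1{\mu'(x^\top\theta)}.
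\]
We call an arm \emph{detrimental} if its gap is large compared with the information it provides:
\[
\X_-=\{x\in\X:\ R\,\Delta(x)>9\mu'(x^\top\theta_*)\}.
\]
For the logistic link with $R=1$, this is a subset of the detrimental set of \citet{AFC21}; see Appendix~\ref{app:glb}.

\section{Proposed Method}

\subsection{Estimation Principle and Memory Challenge}

Both optimism and E2D can be driven by predictions $\hat f_1,\hat f_2,\dots$ whose cumulative squared Hellinger error on the chosen arms is $O(\log N)$. Exponential weights provide such predictions, but every reward changes every weight. Optimism has a second difficulty: its confidence set refers to all past arms and predictions. We need accurate predictions whose \emph{entire sequence} can be recovered from a short state.

\subsection{One-Pass Method}

\paragraph{Online Estimator.} Algorithm~\ref{alg} proceeds in \emph{queries}, each of which pulls one arm several times. A \emph{planner} selects the arm $x_s$. It may use its own part of the tape, the predictions $\hat f_1,\dots,\hat f_s$, and the earlier arms and test outcomes. Given a random sign $\sigma_s$ and tolerance $\rho_s$, the test asks whether a value $p$ lies well to one side of the prediction:
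\begin{equation}
\label{eq:test}
\test_s(p)=\ind\big\{\sigma_s(p-\hat f_s(x_s))>0\ \text{ and }\ D(p,\hat f_s(x_s))\ge\rho_s\big\}.
\end{equation}
The interaction ends after $T$ pulls. In the analysis we let the algorithm finish all $T$ queries, which can only add regret.

\begin{algorithm}[t]
\caption{Halving with random tolerance}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Class $\F$, planner, repetition parameter $M$. Set $V_1=\F$.
\FOR{$s=1$ to $T$}
\STATE For each $x$, let $\hat f_s(x)$ be the lower median of $(g(x))_{g\in V_s}$. Obtain $x_s$ from the planner.
\STATE Read uniform $\sigma_s\in\{\pm1\}$ and $U_s\in[0,1]$ from the tape. Set $\rho_s=\sqrt{\max\{U_s,1/T\}}$.
\STATE Pull $x_s$ for $n_s=\lceil M/\rho_s^2\rceil$ rounds. Let $\bar r_s$ be the average reward, clipped to $I$.
\STATE Set $b_s=\test_s(\bar r_s)$ and $V'=\{g\in V_s:\sigma_s(g(x_s)-\hat f_s(x_s))>0\}$.
\STATE Set $V_{s+1}=V'$ if $b_s=1$ and $V'\ne\emptyset$. Otherwise set $V_{s+1}=V_s$.
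\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Confidence Set Construction.} Let $\beta=32\log_2N+100\ell$ and
\[
\CS_s=\Big\{g\in\F:\ \sum_{i<s}D^2\big(g(x_i),\hat f_i(x_i)\big)\le\beta\Big\}.
\]

\begin{theorem}
\label{thm:cs}
Let $\gamma\in(0,1]$, $\varepsilon=\gamma/(1024\ell)$ and $M=2\ell/\varepsilon^2$. For every class and every planner there is a learner with $(1+\gamma)\log_2N+O(\ell^2)$ bits that has the following properties for every $f_*\in\F$.
\begin{enumerate}
\item[(a)] With probability at least $1-1/T$, it plays exactly as Algorithm~\ref{alg} does, and
\[
\sum_{s\le T}D^2\big(\hat f_s(x_s),f_*(x_s)\big)\le\beta.
\]
On this event, for all $s$, we have $f_*\in\CS_s$ and $\sum_{i<s}D^2(g(x_i),f_*(x_i))\le4\beta$ for every $g\in\CS_s$.
\item[(b)] Its regret is at most $\bar n\,\E\sum_{s\le T}\Delta(x_s)+G$, where $\bar n=\E n_s=O(\gamma^{-2}\ell^4)$.
\end{enumerate}
\end{theorem}

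The factor $\bar n$ depends on neither the class nor the arm set. The planner may use all past arms and predictions, although the learner stores none of them explicitly.

\paragraph{Arm Selection and Regret Bound.} The E2D planner gives the following bound.

\begin{corollary}
\label{cor:dec}
For every class, $\lambda>0$ and $\gamma\in(0,1]$, some learner with $(1+\gamma)\log_2N+O(\ell^2)$ bits satisfies
\[
\Reg\lesssim\gamma^{-2}\ell^4\big(T\dec_\lambda+\lambda\log(NT)+1\big)+G.
\]
\end{corollary}

For GLBs we apply Theorem~\ref{thm:cs} to a net of the parameter ball. We use the optimistic planner, which maximizes $g(x)$ over $g\in\CS_s$ and $x\in\X$.

\begin{theorem}
\label{thm:glb}
Under Assumption~\ref{ass:glb}, let $\Lambda=\ln(SLRT)$. Some learner with $O(d\Lambda+\ell^2)$ bits satisfies, for every $\theta_*$,
\[
\Reg=\Ot\Big(d\sqrt{T/\kappa_*}+d^2(G+R)+\min\big\{d^2GR^2\kappa_\X,\ d(G+R)|\X_-|\big\}\Big),
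\]
where $\Ot$ hides powers of $\Lambda$ only. For the logistic link with $R=1$ and $\X$ the unit ball, the same learner has regret $\Ot(d\sqrt{T/\kappa_*}+d^2)$.
\end{theorem}

In the logistic case $G,R\le1$, and these are the rates that \citet{AFC21} obtain with MLE. The leading term has no polynomial factor in $S$, as in the MLE-based bound of \citet{LYJ24}. The memory is of the order of one parameter vector, so not even a design matrix is kept.

\paragraph{The Price of One Pass.} The bounds above need not be optimal for a particular class. We therefore compare with an arbitrary algorithm.

\begin{theorem}
\label{thm:convert}
Let rewards be Bernoulli and $1\le B\le T$. For every class $\F$ and every algorithm $\A$, there is a $B$-bit learner $\A'$ with
\[
\Reg(\A',f)\le\phi\cdot\big(\Reg(\A,f)+1\big)\qquad\text{for all } f\in\F.
\]
One can always take $\phi=\lceil T/B\rceil$. If $B\ge(1+\gamma)\log_2N+C_0\ell^2$, where $\gamma\in(0,1]$ and $C_0$ is an absolute constant, one can take $\phi\lesssim\gamma^{-2}\min\{\ell^5\log N,\ \ell\sqrt{T/B}\}$.
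\end{theorem}

Let $\mathfrak R_B(\F)$ be the minimax regret of $B$-bit learners under Bernoulli rewards, and let $\mathfrak R_\infty(\F)$ be that of unrestricted learners. Define
\[
\Price(N,T,B)=\sup\frac{\mathfrak R_B(\F)+1}{\mathfrak R_\infty(\F)+1},
\]
where the supremum is over finite arm sets and classes of at most $N$ functions.

\begin{theorem}
\label{thm:price}
Let $1\le B\le T$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] If $B\le\log_2N-1$, then $\ T/(B\ell)\lesssim\Price(N,T,B)\lesssim T/B$.
\item[(b)] If $B\ge(1+\gamma)\log_2N+C_0\ell^2$, then
\[
\min\Big\{\frac{\log N}{\ell},\sqrt{\frac TB}\Big\}\lesssim\Price(N,T,B)\lesssim\frac1{\gamma^2}\min\Big\{\ell^5\log N,\ \ell\sqrt{\frac TB}\Big\}.
\]
\end{enumerate}
\end{theorem}

For example, let $\log_2N=T^{0.1}$ and ignore logarithms. As $B$ grows from $0.99\log_2N$ to $1.01\log_2N$, the price falls from $T^{0.9}$ to $T^{0.1}$. Further memory does not lower it until $B$ reaches $T^{0.8}$.

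\subsection{More Discussions and Limitations}

\paragraph{Running Time.} Our learners decode their state by replaying the planner, and they search over $\F$. They are not jointly efficient in the sense of \citet{ZXZS25}. For Corollary~\ref{cor:dec}, replay can be avoided by storing the at most $\log_2N$ cuts themselves, since the E2D planner needs only the current median. The time per round then does not grow with the round index, but it still depends on $N$.

\paragraph{Fixed Arm Sets.} The method repeats arms at will. Some such power is needed: learning a parity from random examples takes $\Omega(\log^2N)$ bits or exponentially many samples \citep{Raz16}.

\paragraph{Number of Arms.} The upper bounds do not depend on $|\X|$. Both lower bounds use more than $2^B$ arms, and they exploit the fact that a $B$-bit learner with a given tape can play at most $2^B$ arms in a given round. They leave open whether the price is smaller when $\log|\X|\ll B$.

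\section{Analysis}

This section gives the two lemmas behind Theorem~\ref{thm:cs} and the ideas behind Theorems~\ref{thm:convert} and~\ref{thm:price}. The remaining proofs are in the appendix.

\subsection{A General Recipe for Compression}

Consider a procedure that runs at most $T$ binary tests. Suppose that test $s$ is determined by the tape and the earlier outcomes $b_1,\dots,b_{s-1}$, and that it assigns a \emph{nominal outcome} to every $g\in\F$. In Algorithm~\ref{alg} the nominal outcome is $\test_s(g(x_s))$.

\begin{lemma}
\label{lem:code}
For any integer $E\ge0$, the outcome sequence can be maintained in $\lceil\log_2N+2\ell E\rceil$ bits for as long as it differs from the nominal outcomes of $f_*$ in at most $E$ tests.
\end{lemma}

\begin{proof}
Fix the tape. Take a pair $(g,J)$ with $g\in\F$, $J\subseteq[T]$ and $|J|\le E$. It defines a string recursively: the first $s-1$ bits determine test $s$, and bit $s$ is the nominal outcome of $g$ in that test, flipped if $s\in J$. The learner stores any pair whose string begins with the outcomes observed so far. After a new test it decodes the old outcomes, appends the new one, and searches for a new pair. Under the stated condition, $f_*$ with its set of disagreements is a valid pair. There are at most $N(T+1)^E$ pairs, and $\log_2(T+1)\le2\ell$.
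\end{proof}

If no valid pair exists, the learner raises a flag and plays a fixed arm from then on. The flag, the index of the current test and the counters within that test take $O(\ell)$ further bits.

\subsection{Analysis for the Random Tolerance}

\paragraph{Main Challenge.} A test of fixed tolerance $\rho$ costs $\rho^{-2}$ pulls and can leave a cumulative error of order $T\rho^2$ unnoticed. One of these two quantities is polynomial in $T$. Moreover, $f_*$ may sit at the threshold of every test. The outcomes are then noise and Lemma~\ref{lem:code} saves nothing.

\paragraph{Our Solution.} The random tolerance removes both problems. Let $D_s=D(\hat f_s(x_s),f_*(x_s))$. Call query $s$ \emph{accurate} if $D(\bar r_s,f_*(x_s))<\varepsilon\rho_s$. Call it an \emph{exception} if it is accurate and $b_s\ne\test_s(f_*(x_s))$.

\begin{lemma}
\label{lem:query}
Condition on the planner's tape and on all queries before $s$. Then:
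\begin{enumerate}
\item[(a)] $\E n_s\le1+M(1+\ell)$, and the query is inaccurate with probability at most $2T^{-4}$;
\item[(b)] if the query is accurate and $b_s=1$, then $\sigma_s(f_*(x_s)-\hat f_s(x_s))>0$;
\item[(c)] $\Pr[b_s=1]\ge D_s^2/16-1/(4T)$;
\item[(d)] the query is an exception with probability at most $8\varepsilon D_s^2+1/T$.
\end{enumerate}
\end{lemma}

By (b), there are at most $\log_2N$ positive tests. By (c), $\sum_sD_s^2$ is then $O(\log(NT))$. By (d), there are only $O(\varepsilon\log N+\ell)$ exceptions, which Lemma~\ref{lem:code} can afford.

\paragraph{Converting an Algorithm.} For the factor $\log N$ in Theorem~\ref{thm:convert}, the planner runs $\A$ on imaginary rewards drawn from the current median and restarts it after each positive test. An imaginary reward may be impossible under $f_*$, and after it $\A$ may behave arbitrarily badly. We therefore test each arm a number of times inversely proportional to the probability of its imaginary reward. A trajectory then survives with probability at most a constant times its likelihood ratio, up to a negligible term. In effect, the tests carry out the change of measure.

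The matching lower bound hides a codeword behind very noisy probes. An arm is rewarding when its name correlates weakly with the codeword. The raw observations form such a name, but a learner that cannot store them must probe for much longer.

\paragraph{More Technical Comparisons.} The closest earlier result is the conversion of statistical-query algorithms into small-memory learners by \citet{SVW16}; see also \citet{Feldman17} and the median mechanism of \citet{RR10}. Those arguments record only the queries that shrink the class. They have polynomial sample overhead, which is too much for regret bounds. Spending effort in inverse proportion to the probability of a scale resembles Levin's work investment strategy \citep[see][]{Goldreich17}. Random thresholds are a standard way to make estimates replicable \citep{ILPS22}. Running an algorithm against the majority hypothesis appears in noiseless exact learning \citep{Hegedus95}. Our main hard instance adapts the approximate index function of \citet{BB20}. The counting arguments for GLBs follow \citet{RV13} and \citet{DMV19}; \citet{BARJS26} give a related localized analysis that uses the full history.

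\section{Conclusion}

On a fixed arm set, one-pass learning needs neither convexity nor a parametric form. Roughly the memory of one model recovers the standard regret bounds up to logarithms. For bounded rewards it also matches any algorithm up to a factor $\Ot(\log N)$, and neither this memory nor this factor can be improved in general. Two questions remain. Can the factor $\log N$ be removed with $\mathrm{poly}(\log N,\log|\X|,\log T)$ bits? Can Theorem~\ref{thm:glb} be attained with $\mathrm{poly}(d)$ time per arm and round?

\begin{thebibliography}{99}
\bibitem[Abeille et~al.(2021)]{AFC21} M.~Abeille, L.~Faury, and C.~Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}, 2021.
\bibitem[Bakhtiari et~al.(2026)]{BARJS26} A.~Bakhtiari, A.~Ayoub, S.~Robertson, D.~Janz, and C.~Szepesv\'ari. Eluder dimension: localise it! arXiv:2601.09825, 2026.
\bibitem[Ben-David and Blais(2020)]{BB20} S.~Ben-David and E.~Blais. A tight composition theorem for the randomized query complexity of partial functions. \emph{FOCS}, 2020.
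\bibitem[Cover(1968)]{Cover68} T.~M. Cover. A note on the two-armed bandit problem with finite memory. \emph{Information and Control}, 1968.
\bibitem[Dong et~al.(2019)]{DMV19} S.~Dong, T.~Ma, and B.~Van Roy. On the performance of Thompson sampling on logistic bandits. \emph{COLT}, 2019.
\bibitem[Faury et~al.(2022)]{FAJC22} L.~Faury, M.~Abeille, K.-S. Jun, and C.~Calauz\`enes. Jointly efficient and optimal algorithms for logistic bandits. \emph{AISTATS}, 2022.
\bibitem[Feldman(2017)]{Feldman17} V.~Feldman. A general characterization of the statistical query complexity. \emph{COLT}, 2017.
\bibitem[Foster et~al.(2021)]{FKQR21} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et~al.(2023)]{FGH23} D.~J. Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.
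\bibitem[Goldreich(2017)]{Goldreich17} O.~Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.
\bibitem[Heged\H{u}s(1995)]{Hegedus95} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem[Huang et~al.(2026)]{HLZH26} R.~Huang, Z.~Lyu, X.~Zhu, and Z.~Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
\bibitem[Impagliazzo et~al.(2022)]{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[Jun et~al.(2017)]{JBNW17} K.-S. Jun, A.~Bhargava, R.~Nowak, and R.~Willett. Scalable generalized linear bandits: online computation and hashing. \emph{NeurIPS}, 2017.
\bibitem[Lee et~al.(2024)]{LYJ24} J.~Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. \emph{NeurIPS}, 2024.
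\bibitem[Liau et~al.(2018)]{LPSY18} D.~Liau, E.~Price, Z.~Song, and G.~Yang. Stochastic multi-armed bandits in constant space. \emph{AISTATS}, 2018.
\bibitem[Lyu and Huang(2026)]{LH26} Z.~Lyu and Z.~Huang. Memory--batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.
\bibitem[Newman(1991)]{Newman91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 1991.
\bibitem[Raz(2016)]{Raz16} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem[Roth and Roughgarden(2010)]{RR10} A.~Roth and T.~Roughgarden. Interactive privacy via the median mechanism. \emph{STOC}, 2010.
\bibitem[Russo and Van Roy(2013)]{RV13} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Steinhardt et~al.(2016)]{SVW16} J.~Steinhardt, G.~Valiant, and S.~Wager. Memory, communication, and statistical queries. \emph{COLT}, 2016.
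\bibitem[Ville(1939)]{Ville39} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem[Zhang et~al.(2025)]{ZXZS25} Y.-J. Zhang, S.-A. Xu, P.~Zhao, and M.~Sugiyama. Generalized linear bandits: almost optimal regret with one-pass update. \emph{NeurIPS}, 2025. arXiv:2507.11847.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:cs}}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
By Lemma~\ref{lem:query}(a), all $T$ queries are accurate except with probability $2T^{-3}$. On that event, Lemma~\ref{lem:query}(b) keeps $f_*$ in every $V_s$. At most half of a list lies strictly on either side of its lower median, so each positive test halves $V_s$. Hence $\sum_sb_s\le\log_2N$.

Apply Lemma~\ref{lem:count} with $\delta=T^{-3}$, once to the outcomes $b_s$ and once to the indicators of exceptions. With Lemma~\ref{lem:query}(c), the first application gives
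\[
\frac1{16}\sum_sD_s^2-\frac14\le2\log_2N+6\ell,\qquad\text{so}\qquad\sum_sD_s^2\le\beta .
\]
With Lemma~\ref{lem:query}(d), the second bounds the number of exceptions by
\[
16\varepsilon\beta+2+3\ell\le\frac{\gamma\log_2N}{2\ell}+7\ell .
\]
Let $E$ be the integer part of the right side. Lemma~\ref{lem:code} then maintains the outcomes in $(1+\gamma)\log_2N+14\ell^2+1$ bits. The outcomes and the tape determine every $V_s$, $\hat f_s$ and $x_s$, so the learner can follow Algorithm~\ref{alg}. The total failure probability is at most $4T^{-3}\le1/T$. The claims about $\CS_s$ follow from its definition and the triangle inequality. This proves (a).

Since $n_s$ is independent of $x_s$, the regret of all $T$ queries is $\E\sum_sn_s\Delta(x_s)=\bar n\,\E\sum_s\Delta(x_s)$. A failure of the encoding adds at most $TG\cdot(1/T)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dec}]
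The median need not be a mixture of members of $\F$, so we first make a standard comparison \citep[cf.][]{FGH23}. For any $\hat f$, $\nu$ and $x$, convexity of $D^2$ and the triangle inequality give
\[
\E_{g\sim\nu}D^2(P_{g(x)},P_{\nu,x})\le\E_{g,g'\sim\nu}D^2(g(x),g'(x))\le4\E_{g\sim\nu}D^2(g(x),\hat f(x)).
\]
As $\F$ is finite, the minimax theorem yields
\[
\inf_q\max_g\E_{x\sim q}\big[\Delta_g(x)-4\lambda D^2(g(x),\hat f(x))\big]
\le\sup_\nu\inf_x\E_{g\sim\nu}\big[\Delta_g(x)-\lambda D^2(P_{g(x)},P_{\nu,x})\big]\le\dec_\lambda .
\]
The planner draws $x_s$ from a $q$ that is within $1/T$ of the infimum for $\hat f=\hat f_s$. Then $\E\sum_s\Delta(x_s)\le T\dec_\lambda+1+4\lambda\E\sum_sD_s^2$. Theorem~\ref{thm:cs}(a) gives $\E\sum_sD_s^2\le\beta+1$, and Theorem~\ref{thm:cs}(b) finishes the proof.
\end{proof}

\subsection{Analysis of a Single Query}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
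Write $p=f_*(x_s)$ and $\hat p=\hat f_s(x_s)$.

\emph{Part (a).} We have $\E\rho_s^{-2}=1+\ell$. Given $(\sigma_s,U_s)$, Lemma~\ref{lem:hel}(b) bounds the probability of inaccuracy by $2\exp(-2M\varepsilon^2)=2T^{-4}$.

\emph{Part (b).} We claim that, for $q,q'\in I$,
\begin{equation}
\label{eq:side}
\test_s(q)=1\ \text{ and }\ D(q,q')<\varepsilon\rho_s\quad\Longrightarrow\quad\sigma_s(q'-\hat p)>0 .
\end{equation}
Otherwise $\hat p$ lies between $q$ and $q'$, and Lemma~\ref{lem:hel}(a) gives $D(q,q')\ge D(q,\hat p)\ge\rho_s$. Taking $q=\bar r_s$ and $q'=p$ proves (b).

\emph{Part (d).} In an exception, one of $\test_s(\bar r_s)$ and $\test_s(p)$ equals $1$. By \eqref{eq:side}, both points then meet the sign condition in \eqref{eq:test}. So $\rho_s$ lies between $D(\bar r_s,\hat p)$ and $D_s$, which differ by less than $\varepsilon\rho_s$. An exception therefore requires
\begin{equation}
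\label{eq:near}
|D_s-\rho_s|\le\varepsilon\rho_s .
\end{equation}
This has probability at most $1/T+D_s^2\big((1-\varepsilon)^{-2}-(1+\varepsilon)^{-2}\big)\le1/T+8\varepsilon D_s^2$.

\emph{Part (c).} The claim is trivial if $D_s^2<4/T$. Otherwise, with probability $D_s^2/8$ we have both $\sigma_s(p-\hat p)>0$ and $\rho_s\le D_s/2$. Then $\test_s(p)=1$ and \eqref{eq:near} fails, so $b_s=1$ whenever the query is accurate. Accuracy has conditional probability at least $1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:glb}}
\label{app:glb}

\paragraph{Discretization.} Let $\eta=(SLRT)^{-3}$. Let $\F$ consist of the functions $\mu(x^\top\theta)$ for $\theta$ in an $\eta$-net of the ball of radius $S$, with the net contained in the ball. Then $\log N\lesssim d\Lambda$ and $\beta\lesssim d\Lambda$. Use $\gamma=1$ and the optimistic planner, which picks any arm if $\CS_s$ is empty.

Let $\theta_0$ be a net point within $\eta$ of $\theta_*$. The $T$ queries make $O(T^2\ell^3)$ pulls, and each pull has KL divergence at most $L\eta^2/2$ between $\theta_0$ and $\theta_*$. By Pinsker's inequality, the event of Theorem~\ref{thm:cs}(a) for $\theta_0$ has probability $1-O(1/T)$ under $\theta_*$. As in the proof of Theorem~\ref{thm:cs}(b), its complement costs $O(\bar nG)$ regret. It remains to bound $\sum_s\Delta(x_s)$ on this event.

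Let $\theta_s$ be the optimistic parameter, and put $v_s=\theta_s-\theta_*$, $z_s=x_s^\top\theta_*$ and $u_s=z_*-z_s$. The squared distances between $\theta_0$ and $\theta_*$ sum to at most $TL\eta^2\le1$. Since $\theta_0\in\CS_s$, we obtain
\begin{equation}
\label{eq:opt}
x_s^\top v_s\ge u_s-\eta,\qquad\sum_{i<s}D^2\big(\mu(z_i+x_i^\top v_s),\mu(z_i)\big)\le9\beta .
\end{equation}
Self-concordance gives $\mu'(z')\le e^{R|z-z'|}\mu'(z)$. In \eqref{eq:bhat} below, keep only the points within $\frac12\min\{|z-z'|,1/R\}$ of $z$. This yields
\begin{equation}
\label{eq:hlow}
D^2(\mu(z),\mu(z'))\gtrsim\min\big\{1,\ \mu'(z)\min\{|z-z'|,1/R\}^2\big\}.
\end{equation}

\paragraph{A counting bound.} We claim that for $a\in[\eta,1/R]$ and $w>0$,
\begin{equation}
\label{eq:eluder}
\#\{s:\ u_s\ge2a,\ \mu'(z_s)\ge w\}\lesssim d\Lambda\beta\Big(1+\frac1{wa^2}\Big).
\end{equation}
Process these queries in order. Put $s$ into the first bucket $K$, possibly empty, for which $\sum_{i\in K}(x_i^\top v_s)^2\le a^2$.

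A bucket that refuses $s$ has $\sum_{i\in K}\min\{|x_i^\top v_s|,1/R\}^2\ge a^2$. By \eqref{eq:hlow}, it contributes at least a constant times $\min\{1,wa^2\}$ to the sum in \eqref{eq:opt}. So there are $O(\beta(1+1/(wa^2)))$ buckets.

When $s$ joins $K$, let $H=(a/2S)^2I_d+\sum_{i\in K}x_ix_i^\top$. Then $\|v_s\|_H^2\le2a^2$ and $x_s^\top v_s\ge a$, so $\|x_s\|_{H^{-1}}^2\ge1/2$. Adding $x_s$ thus multiplies $\det H$ by at least $3/2$. It follows that $(3/2)^{|K|}\le(1+4S^2T/a^2)^d$, so $|K|\lesssim d\Lambda$. This proves \eqref{eq:eluder}.

\paragraph{Arms with $u_s\le2/R$.} Queries with $u_s\le2\eta$ contribute at most $2TL\eta\le1$. Split the others into $O(\Lambda)$ groups with $u_s\in(2a,4a]$ and $a\in[\eta,1/R]$. On $[z_s,z_*]$, the slope $\mu'$ is within a factor $e^2$ of $1/\kappa_*$. Hence $\Delta(x_s)\lesssim\min\{G,a/\kappa_*\}$. By \eqref{eq:eluder}, one group contributes at most a constant times
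\[
d\Lambda\beta G+\frac a{\kappa_*}\min\Big\{T,\frac{d\Lambda\beta\kappa_*}{a^2}\Big\}\le d\Lambda\beta G+\sqrt{d\Lambda\beta T/\kappa_*}.
\]

\paragraph{Other non-detrimental arms.} Queries with gap at most $1/T$ contribute at most $1$. Split the others into $O(\Lambda)$ groups with $\Delta(x_s)\in(h,2h]$. In such a group, $u_s>2/R$ and $\mu'(z_s)\ge Rh/9$. By \eqref{eq:eluder} with $a=1/R$, the group has $O(d\Lambda\beta(1+R/h))$ queries. It therefore contributes $O(d\Lambda\beta(G+R))$.

\paragraph{Detrimental arms.} Since $R\Delta(x_s)\le\mu'(z_s)(e^{Ru_s}-1)$, every detrimental query has $u_s>2/R$. By \eqref{eq:eluder} with $a=1/R$ and $w=1/\kappa_\X$, these queries contribute $O(d\Lambda\beta G(1+R^2\kappa_\X))$.

For the second bound, fix $x\in\X_-$ and let $z=x^\top\theta_*$. The interval $J=[z+1/(2R),\,z_*-1/R]$ has length at least $1/(2R)$. The two pieces of $[z,z_*]$ outside it have length at most $1/R$ each. Self-concordance therefore gives $\int_J\mu'\gtrsim\Delta(x)$. Whenever $x_s=x$, every point of $J$ is at distance at least $1/(2R)$ from both $z$ and $x^\top\theta_s\ge z_*-\eta$. By \eqref{eq:bhat},
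\[
D^2(\mu(x^\top\theta_s),\mu(z))\gtrsim\min\{1,\Delta(x)/R\}.
\]
Each earlier query of $x$ adds this amount to the sum in \eqref{eq:opt}. So $x$ is queried $O(\beta(1+R/\Delta(x)))$ times and contributes $O(\beta(G+R))$. Adding up the cases and multiplying by $\bar n$ proves the general bound.

\paragraph{The logistic link.} If $z=x^\top\theta_*\ge-2$, then $\Delta(x)\le1-\mu(z)=(1+e^{-z})\mu'(z)<9\mu'(z)$. So detrimental arms satisfy $z<\min\{z_*,0\}-2$. When $z_*\le0$, log-concavity of $\mu'$ then gives $\mu'(z)\le\mu'(z_*)\mu'(-2)/\mu'(0)\le\mu'(z_*)/2$. Such arms are thus detrimental in the sense of \citet{AFC21}, who require $z\le-1$ if $z_*>0$ and $\mu'(z)\le\mu'(z_*)/2$ otherwise.

Now let $\X$ be the unit ball, so that $\theta_s=\|\theta_s\|_2x_s$. If $i<s$ are detrimental queries with $x_i^\top x_s\ge0$, then $x_i^\top\theta_s\ge0$ while $z_i<-2$. Query $i$ then adds a constant to the sum in \eqref{eq:opt}, so each $s$ has $O(\beta)$ such predecessors. Greedy colouring splits the detrimental queries into $O(\beta)$ classes with pairwise negative inner products. Such a class in $\mathbb{R}^d$ has at most $d+1$ members. Hence there are $O(d\beta)$ detrimental queries. \qed

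\section{Proof of Theorem~\ref{thm:convert}}

Fix $f_*\in\F$ and write $\mathcal R=\Reg(\A,f_*)$. For $\phi=\lceil T/B\rceil$, restart $\A$ every $B$ rounds and store the rewards of the current run. Each run has regret at most $\mathcal R$. For the second claim we give two learners and use the one with the smaller factor.

\subsection{The Factor $\log N$}

We apply Theorem~\ref{thm:cs} with the following planner. A \emph{phase} ends at each positive test, so the median $\hat f$ is constant within a phase. At the start of a phase, the planner uses a fresh part of its tape to run $\A$ for $T$ steps on imaginary rewards. At step $j$, $\A$ chooses an arm $a_j$ and receives $y_j\sim\hat P_j=\mathrm{Ber}(\hat f(a_j))$. The planner queries $a_1,a_2,\dots$ in order until the phase ends. It gives arm $a_j$
\[
k_j=\lceil256\ell/\hat P_j(y_j)\rceil
\]
consecutive queries. Given $a_j$ and the earlier steps, $\E k_j\le513\ell$.

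Fix a phase and condition on everything before it. Let $P^*_j=\mathrm{Ber}(f_*(a_j))$ and $h_j=D(\hat P_j,P^*_j)$. Define
\[
\xi_j=\sqrt{\frac{P^*_j(y_j)}{\hat P_j(y_j)}}-1,\qquad Z_j=\prod_{i<j}(1+\xi_i)^2,\qquad Q_j=\sum_{i<j}\frac{h_i^2}{\hat P_i(y_i)} .
\]

\paragraph{Survival.} The phase reaches step $j$ only if $\sum_{i<j}k_i<T$ and all those tests are negative. Given the imaginary trajectory, Lemma~\ref{lem:query}(c) bounds the probability of this by
\[
W_j=\min\{1,\exp(1/4-16\ell Q_j)\}.
\]
Since $W_j$ depends only on the steps before $j$,
\begin{equation}
\label{eq:phase}
\E\sum_{s\in\text{phase}}\Delta(x_s)\le\sum_{j\le T}\E[W_jk_j\Delta(a_j)]\le513\ell\sum_{j\le T}\E[W_j\Delta(a_j)].
\end{equation}

\paragraph{Change of measure.} Given $a_i$ and the earlier steps, $\E\xi_i=-h_i^2$ and $\E\xi_i^2\le2h_i^2$. We also have $\xi_i^2\le2h_i^2/\hat P_i(y_i)$. Hence $\sum_{i<j}\xi_i^2\le2Q_j$ and $\sum_{i<j}h_i^2\le Q_j$.

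The inequality $e^{t-t^2}\le1+t+t^2$ holds for all real $t$. Taking $t=-\ell\xi_i$ gives
\[
\E\exp(-\ell\xi_i-\ell^2\xi_i^2)\le1+\ell h_i^2+2\ell^2h_i^2\le\exp(3\ell^2h_i^2).
\]
By Lemma~\ref{lem:ville}, outside an event $\mathcal B$ of probability at most $1/T$,
\[
-\sum_{i<j}\xi_i\le1+5\ell Q_j\qquad\text{for all } j.
\]
If $Q_j>1/8$, then $W_j\le2T^{-2}$. If $Q_j\le1/8$, then $|\xi_i|\le1/2$ for all $i<j$, so $\ln(1+\xi_i)\ge\xi_i-\xi_i^2$. Outside $\mathcal B$ this gives $\ln Z_j\ge-2-14\ell Q_j$, and hence $W_j\le e^{9/4}Z_j$. In all cases,
\[
W_j\le10Z_j+2T^{-2}+\ind_{\mathcal B}.
\]
The variable $Z_j$ is the likelihood ratio of the first $j-1$ rewards under $f_*$ and $\hat f$. So $\E[Z_j\Delta(a_j)]$ is at most the expected gap of $\A$ in round $j$ under $f_*$. The right side of \eqref{eq:phase} is therefore at most $513\ell(10\mathcal R+2)$.

\paragraph{Overall bound.} There are at most $\log_2N+1$ phases unless some query is inaccurate, which has probability at most $2T^{-3}$. Thus $\E\sum_s\Delta(x_s)\lesssim\ell\log N\,(\mathcal R+1)$. Theorem~\ref{thm:cs}(b) gives $\phi\lesssim\gamma^{-2}\ell^5\log N$.

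\subsection{The Factor $\sqrt{T/B}$}

Let $B'=B-\log_2N$. Then $B'\ge\max\{\gamma B/2,C_0\ell^2\}$. Put $m=\lceil4\ell T/B'\rceil\le T$ and $w_i=\sqrt{2\ell/i}$.

Consider first a reference run of $T$ steps. When $\A$ requests an arm $x$, read a uniform $U\in[0,1]$ from the tape and draw $m$ rewards of $x$. Let $\bar r_i$ be the mean of the first $i$ of them, and feed $\ind\{U\le\bar r_m\}$ to $\A$. This bit has law exactly $\mathrm{Ber}(f_*(x))$. So the requested arms have total expected gap $\mathcal R$.

The learner stops pulling at the first $i$ with $|\bar r_i-U|>2w_i$, or at $i=m$, and feeds $\ind\{U\le\bar r_i\}$ to $\A$. Since $U$ is independent of the rewards, the expected stopping index is at most
\[
1+\sum_{i<m}4w_i\le1+8\sqrt{2\ell m}.
\]

By Hoeffding's inequality, $|\bar r_i-f_*(x)|\le w_i$ holds for all steps and all $i\le m$, except with probability $2T^{-2}$. On this event, an early stop at $i$ places $\bar r_i$, $\bar r_m$ and $f_*(x)$ on the same side of $U$. The learner therefore follows the reference run.

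Define the nominal outcome of $g$ as $\ind\{U\le g(x)\}$. On the same event, a step can disagree with $f_*$ only if it uses all $m$ pulls. This happens at most $T/m$ times in $T$ rounds. By Lemma~\ref{lem:code}, the learner needs $\log_2N+2\ell T/m+O(\ell)\le B$ bits when $C_0$ is large enough. Its regret is at most $(1+8\sqrt{2\ell m})\mathcal R+1$, so $\phi\lesssim\ell\sqrt{T/(\gamma B)}$. \qed

\section{Proof of Theorem~\ref{thm:price}}

The upper bounds follow from Theorem~\ref{thm:convert}. For the lower bounds we average over the class, so we may fix the learner's tape. The arm of round $t$ then lies in a fixed set $\X_t$ with $|\X_t|\le2^B$.

\subsection{Below the Threshold}

Let $k=B+1\le\log_2N$, and index the class by $c\in\{0,1\}^k$. There are $k$ probe arms, and probe $i$ has mean $c_i/2$. For each $y\in\{0,1\}^k$ there is an answer arm with mean $\ind\{y=c\}$.

Pulling each probe $\lceil\log_2(kT)\rceil$ times identifies $c$ except with probability $1/T$. So $\mathfrak R_\infty\lesssim B\ell$. For uniform $c$, the answer arm $c$ belongs to $\X_t$ with probability at most $1/2$, and all other arms have gap at least $1/2$. So $\mathfrak R_B\ge T/4$.

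\subsection{Above the Threshold}

For a large absolute constant $C$, let
\[
n=\Big\lceil C\max\Big\{\sqrt{TB},\frac{T\ell}{\ln N}\Big\}\Big\rceil,\qquad\tau=\sqrt{8\ln(20T)},\qquad\delta=\frac{2\tau}{\sqrt n}.
\]
We show that $\Price\gtrsim T/n$. Since $\Price\ge1$, we may assume $n\le T$, which forces $\ln N\ge C\ell$. As $T\ge B\ge\ell$, we also have $\delta\le1/2$.

\paragraph{The instances.} An instance is a vector $c\in\{\pm1\}^n$. Probe $i\in[n]$ has mean $(1+\delta c_i)/2$. The answer arm $y\in\{\pm1\}^n$ has mean $1$ if $\langle y,c\rangle\ge\tau\sqrt n$, and mean $0$ otherwise. Call a pull of an answer arm with mean $1$ a \emph{hit}. The arm $y=c$ has mean $1$, and every pull that is not a hit has gap at least $1/4$.

An unrestricted learner pulls each probe once, sets $y_i=2r_i-1$, and plays $y$ from then on. Here $\E\langle y,c\rangle=2\tau\sqrt n$. By Hoeffding's inequality, $y$ is a hit except with probability $e^{-\tau^2/2}\le1/T$. So $\mathfrak R_\infty\le n+1$ for any class of such instances.

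For a $B$-bit learner, consider the \emph{null run}, in which all answer arms return $0$. It agrees with the real run up to the first hit. So the probability $\pi(c)$ of at least one hit is the same in both runs.

\paragraph{A uniform instance is hard.} Let $c$ be uniform on $\{\pm1\}^n$. In the null run, the posterior of $c$ after $t$ rounds is a product distribution. Denote its mean by $m_t$. A probe with signed reward $\zeta=2r-1$ changes one coordinate of the mean from $u$ to $(u+\delta\zeta)/(1+u\delta\zeta)$. This is a change of at most $2\delta$.

For fixed $y$, the process $\langle y,m_t\rangle$ is thus a martingale that starts at $0$ and has increments at most $2\delta$. Azuma's inequality and a union bound give
\[
\Pr\big[\exists\,t\le T,\ y\in\X_t:\ \langle y,m_{t-1}\rangle\ge\tau\sqrt n/2\big]\le T2^B\exp\Big(-\frac{n^2}{128T}\Big)\le\frac1{20}.
\]
Suppose the learner plays an answer arm $y$ in round $t$. Given the past, Hoeffding's inequality shows that $\langle y,c-m_{t-1}\rangle\ge\tau\sqrt n/2$ has probability at most $e^{-\tau^2/8}=1/(20T)$. A hit requires one of these two events, so $\E_c\pi(c)\le1/10$.

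\paragraph{Reduction to $N$ instances.} A transcript $\omega$ lists the arms and rewards of all $T$ rounds. There are at most $2^{(n+2)T}$ transcripts. Define
\[
Y_c(\omega)=\prod_{t:\,X_t\text{ is a probe}}\big(1+\delta c_{X_t}(2r_t-1)\big).
\]
This is the density of the null run under $c$, relative to the null run whose probes are fair coins. Write $\E_0$ for expectation under the latter.

Under $c$, the mean of $Y_c$ is at most $(1+\delta^2)^T$. With $K=10e^{\delta^2T}$, Markov's inequality gives
\[
\pi(c)\le\frac1{10}+\E_0F_c(\omega),\qquad F_c(\omega)=\min\{Y_c(\omega),K\}\cdot\ind\{\omega\text{ contains a hit for }c\}.
\]
We also have $\E_0F_c\le\pi(c)$. The function $F_c$ does not depend on the learner.

Draw $c^1,\dots,c^N$ independently and uniformly. For fixed $\omega$, Hoeffding's inequality shows that
\begin{equation}
\label{eq:sample}
\frac1N\sum_{j=1}^NF_{c^j}(\omega)\le\E_cF_c(\omega)+\frac1{10}
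\end{equation}
fails with probability at most $\exp(-N/(50K^2))$. For large $C$ we have $\delta^2T=4\tau^2T/n\le\frac14\ln N$. Using $\ln N\ge C\ell$, we get
\[
\frac N{50K^2}\ge\frac{\sqrt N}{5000}>(n+2)T .
\]
So some choice of $c^1,\dots,c^N$ satisfies \eqref{eq:sample} for all transcripts at once. Let $\F$ be this class. For every $B$-bit learner and every tape,
\[
\frac1N\sum_{j=1}^N\pi(c^j)\le\frac2{10}+\E_c\pi(c)\le\frac3{10}.
\]
Therefore $\mathfrak R_B(\F)\ge0.7\,T/4$, while $\mathfrak R_\infty(\F)\le n+1$. \qed

\section{Technical Lemmas}

\begin{lemma}
\label{lem:hel}
For natural parameters $z\le z'$,
\begin{equation}
\label{eq:bhat}
-\ln\big(1-D^2(\mu(z),\mu(z'))\big)=\frac12\int_z^{z'}\mu'(w)\min\{w-z,z'-w\}\,dw .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $q$ lies between $p$ and $q'$, then $D(p,q)\le D(p,q')$.
\item[(b)] Let $\bar r$ be the mean of $n$ independent draws from $P_p$, clipped to $I$. Then $\Pr[D(\bar r,p)\ge u]\le2e^{-2nu^2}$ for all $u>0$.
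\end{enumerate}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:bhat} equals $\frac12\Psi(z)+\frac12\Psi(z')-\Psi(\frac{z+z'}2)$. Taylor's formula around the midpoint gives the right side. The integral grows with the interval, which proves (a). The Bernoulli endpoints follow by continuity.

For (b), let $q$ be the smallest point of $I$ above $p$ with $D(q,p)\ge u$, if there is one. The Chernoff bound gives $\Pr[\bar r\ge q]\le\exp(-n\,\mathrm{KL}(P_q\|P_p))$. Jensen's inequality gives $\mathrm{KL}(P_q\|P_p)\ge-2\ln(1-D^2(q,p))\ge2u^2$. The lower tail is symmetric.
\end{proof}

\begin{lemma}[\citealp{Ville39}]
\label{lem:ville}
A non-negative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
\end{lemma}

\begin{lemma}
\label{lem:count}
Let $I_1,\dots,I_T$ be adapted indicators with conditional means $q_1,\dots,q_T$. Each of the inequalities
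\[
\sum_sq_s\le2\sum_sI_s+2\ln\frac1\delta,\qquad\sum_sI_s\le2\sum_sq_s+\ln\frac1\delta
\]
holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Given the past, $\E e^{-I_s}\le e^{-q_s/2}$ and $\E e^{I_s}\le e^{2q_s}$. Apply Lemma~\ref{lem:ville} to the two resulting supermartingales.
\end{proof}

\end{document}
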